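\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb{C}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{The Least Degree of a Condensed Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The recursive methods of Malaschonok and of Akritas and Malaschonok for the adjoint matrix condense a matrix $X$ of order $N$ into a smaller matrix $Q$ with $\det Q=g\det X\neq0$. If $X$ is generic, $Q$ has order $m$, and the entries of $Q$ are polynomials of degree at most $d$, then a comparison of degrees gives $md\geq N$. We prove that $m+d\geq N+1$, a bound attained by Sylvester's identity. The result holds for every multiplier $g\neq0$ in characteristic zero, and over every commutative domain when $\det X$ does not divide $g$. In characteristic zero it follows from a nonlinear form of Dieudonn\'e's theorem: if an irreducible component of a set defined by equations of degree at most $d$ consists of singular matrices, then its codimension is at least $N-d+1$.
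\end{abstract}

\section{Statement of the problem}

Let $X=(x_{ij})$ be a matrix of order $N$ whose entries are independent variables over a commutative domain $R$. We write $X^*$ for the adjoint matrix, so that $XX^*=\det(X)I$. A square matrix $Q$ over $R[X]$ will be called a \emph{condensed matrix} with \emph{multiplier} $g\in R[X]$ if
$$
\det Q=g\det X\neq0 .
$$
The degree of $Q$ is the greatest total degree of its entries.

Let $N=2n$ and $X=\begin{pmatrix}A&C\\B&D\end{pmatrix}$ with square blocks, and put $\alpha=\det A$, $\beta=\det B$. The algorithm of Malaschonok \cite{Ma00} for the adjoint matrix and the parallel algorithm of Akritas and Malaschonok \cite{AM06} rest, respectively, on the condensed matrices
\begin{align}
S&=\alpha D-BA^*C, & \det S&=\alpha^{n-1}\det X,\label{S}\\
F&=\alpha B^*D-\beta A^*C, & \det F&=(\alpha\beta)^{n-1}\det X.\label{F}
\end{align}
Their degrees are $n+1$ and $2n$. Each is formed by one round of recursive calls and then passed to a second round. In \cite{AM06} two of the three calls are concurrent, but the call on $F$ has to wait for them.

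Identity (\ref{S}) is Sylvester's. Identity (\ref{F}) shows that other multipliers lead to other ways of halving the order. It is natural to ask how far the degree can be lowered when the multiplier is left completely free. If $A$ and $B$ commute, the matrix $AD-BC$ of degree two is enough. A formula of this kind for generic $X$ could be evaluated without any recursive call.

For order $m$ and degree $d$, the only general restriction we know of is $md\geq N$, which for $m=n$ says $d\geq2$. The sharper methods of \cite{Sh26} and \cite{CZ26} concern the determinant itself and not its multiples. Here the following inequality is proved:
\begin{equation}\label{main}
m+d\geq N+1 ,
\end{equation}
provided that $R$ has characteristic zero or that $\det X$ does not divide $g$. The second condition holds in (\ref{S}) and (\ref{F}). Under either condition, Sylvester's identity has the least possible degree for every order $m\leq N$.

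The second section treats varieties of singular matrices in characteristic zero. The third section contains an estimate valid in every characteristic, followed by the proof of (\ref{main}). The fourth section applies (\ref{main}) to algorithms with a single round of inversions and gives an example. The comparison with earlier results is made in the fifth section.

\section{Varieties of singular matrices}

Dieudonn\'e \cite{Di49} proved that a linear space of singular matrices of order $N$ has codimension at least $N$. To extend this to equations of higher degree we need two lemmas on complex matrices. They use the method of Andreotti and Frankel \cite{AF59}, in which a Morse index is estimated through the Levi form.

Let $1\leq d<N$. For $X\in\C^{N\times N}$ let $X^H$ be the conjugate transpose, and let $\lambda_1\geq\dots\geq\lambda_N\geq0$ be the eigenvalues of $X^HX$. All norms in this section are Euclidean. Put
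$$
w=1+\|X\|^2=1+\lambda_1+\dots+\lambda_N,\qquad T=\{X:\lambda_{N-1}>\lambda_N\},
$$
$$
G=\lambda_Nw^d+\sum_{j<N}\frac1{\lambda_j-\lambda_N}.
$$
The set $T$ is open and contains all matrices of rank $N-1$. On $T$ the eigenvalue $\lambda_N$ is simple, so it is smooth, as is the orthogonal projector $P$ onto its eigenspace. The sum in $G$ equals $\tr\,(X^HX-\lambda_NI+P)^{-1}-1$. Hence $G$ is smooth and positive on $T$.

By the \emph{index} of a smooth real function at a point we mean the number of negative eigenvalues of its real Hessian.

\begin{lemma}\label{index}
Let $f:\C^{N\times N}\to\C^p$ be a polynomial map and $\psi$ a smooth nonincreasing function of one real variable. Then $G+\psi(w)-\|f\|^2$ has index at least $2(N-d)$ at every point of $T$.
\end{lemma}
\begin{proof}
The Levi form of a function $\varphi$ at $X$ is the Hermitian form
$$
L(Y)=\frac{\partial^2}{\partial z\,\partial\bar z}\,\varphi(X+zY)\Big|_{z=0}.
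$$
The real Hessian form $\mathcal H$ satisfies $\mathcal H(Y)+\mathcal H(\sqrt{-1}\,Y)=4L(Y)$. Suppose that $L$ is negative definite on a complex subspace $E$ of dimension $q$. A real subspace $E'\subset E$ on which $\mathcal H\geq0$ meets $\sqrt{-1}\,E'$ only in zero, so its real dimension is at most $q$. The index is therefore at least $q$.

The Levi form of $\|f\|^2$ is $\|df(Y)\|^2\geq0$. It remains to find such a subspace, with $q=2(N-d)$, for $\varphi=G+\psi(w)$.

This function is invariant under transposition and under left and right multiplication by unitary matrices. So we may take $X=\diag(\sqrt{\lambda_1},\dots,\sqrt{\lambda_N})$. Conjugation by a unitary matrix $\diag(u_1,\dots,u_N)$ fixes $X$ and multiplies the matrix unit $E_{ij}$ by $u_i/u_j$. It follows that distinct off-diagonal matrix units are orthogonal with respect to $L$. Transposition gives $L(E_{Ni})=L(E_{iN})$. Thus it is enough to show that
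$$
L(E_{iN})<0\qquad(d\leq i\leq N-1).
$$

Put $\tau=|z|^2$. In passing from $X$ to $X+zE_{iN}$ only the two eigenvalues $\lambda_i$ and $\lambda_N$ move. Their product is constant and their sum grows by $\tau$. At $\tau=0$ the derivatives with respect to $\tau$ are therefore
$$
\lambda_i'=\frac{\lambda_i}{\lambda_i-\lambda_N}>0,\qquad
\lambda_N'=-\frac{\lambda_N}{\lambda_i-\lambda_N}\leq0,\qquad w'=1 .
$$
Since $\varphi$ is symmetric in $\lambda_1,\dots,\lambda_{N-1}$, a change in their order is immaterial, and $L(E_{iN})=\varphi'$. The sum in $G$ has a negative derivative, and $\psi(w)$ has a nonpositive one. Finally,
$$
(\lambda_Nw^d)'=\lambda_Nw^{d-1}\Big(d-\frac{w}{\lambda_i-\lambda_N}\Big)\leq0,
$$
because $d\lambda_i\leq\lambda_1+\dots+\lambda_d<w$ for $i\geq d$.
\qed
\end{proof}

\begin{lemma}\label{push}
Let $f:\C^{N\times N}\to\C^p$ be a polynomial map of degree at most $d$, and let
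$$
\Omega=\{X\in T:G(X)<\|f(X)\|^2\}.
$$
If $k<2(N-d)$ and $h>0$, then every continuous map $\gamma$ of the $k$-sphere into $\Omega$ is homotopic in $\Omega$ to a map into $\{w>h\}$.
\end{lemma}
\begin{proof}
We may increase $h$ so that $w\leq h$ on the image of $\gamma$. Choose smooth nonnegative functions $\chi$ and $\eta$ as follows. The function $\chi$ is nonincreasing, equals $1$ for $w\leq h$ and vanishes for $w\geq h+1$. The function $\eta$ vanishes for $w\leq h+2$ and equals $w^{d+1}$ for large $w$. For $a\geq0$ consider on $T$ the function
$$
\varphi_a=G-\|f\|^2+\eta(w)+a\chi(w).
$$
Then $\{\varphi_a<0\}\subset\Omega$. Since $\|f\|^2=O(w^d)$, the function $w$ is bounded on each set $\{\varphi_a\leq b\}$. Hence $G$ is bounded there, and $\lambda_{N-1}-\lambda_N$ stays away from zero. So these sets are compact.

By Sard's theorem there is a regular value $c<0$ of $\varphi_0$ such that $\varphi_0<c$ on the image of $\gamma$. A critical point of $\varphi_a$ on the level $c$ has $w\leq h+1$, because $\varphi_a=\varphi_0$ for $w>h+1$. Near such a point $\eta(w)=0$, so by Lemma~\ref{index} its index exceeds $k$.

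We claim that for each $a$ there is an $\varepsilon>0$ such that every map of the $k$-sphere into $\{\varphi_a<c+\varepsilon\}$ is homotopic in $\Omega$ to a map into $\{\varphi_a<c-\varepsilon\}$.

By compactness, we can choose $\varepsilon$ so that $c+4\varepsilon<0$ and all critical points of $\varphi_a$ in the layer $\{|\varphi_a-c|\leq4\varepsilon\}$ have index greater than $k$. The same is true in this layer for $\varphi_a+\ell$, if $\ell$ is a sufficiently small real linear function. By Sard's theorem we can take $\ell$ so that $\varphi_a+\ell$ is a Morse function and $|\ell|<\varepsilon$ on $U=\{\varphi_a<c+4\varepsilon\}\subset\Omega$. Choose regular values
$$
b_1\in(c-3\varepsilon,c-2\varepsilon),\qquad b_2\in(c+2\varepsilon,c+3\varepsilon)
$$
of $\varphi_a+\ell$, and put $U_j=\{X\in U:\varphi_a+\ell\leq b_j\}$. These sets are compact, $U_2\setminus U_1$ lies in the layer, and
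$$
\{\varphi_a<c+\varepsilon\}\subset U_2,\qquad U_1\subset\{\varphi_a<c-\varepsilon\}.
$$
Up to homotopy, $U_2$ is obtained from $U_1$ by attaching one cell for each critical point between the two levels, of dimension equal to its index \cite[\S3]{Mi63}. These dimensions exceed $k$. So a $k$-sphere in $U_2$ can be deformed into $U_1$, which proves the claim.

Let $J$ be the set of $a\geq0$ for which $\gamma$ is homotopic in $\Omega$ to a map into $\{\varphi_a<c\}$. It contains $0$. Suppose that $a=\sup J$ is finite. Take the corresponding $\varepsilon$ and some $a'\in J$ with $a'>a-\varepsilon$. Since $0\leq\chi\leq1$,
$$
\{\varphi_{a'}<c\}\subset\{\varphi_a<c+\varepsilon\},\qquad
\{\varphi_a<c-\varepsilon\}\subset\{\varphi_{a+\varepsilon}<c\}.
$$
The claim gives $a+\varepsilon\in J$, a contradiction. So $J$ is unbounded. For $a>c-\min\varphi_0$ the set $\{\varphi_a<c\}$ lies in $\{w>h\}$, and the lemma follows.
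\qed
\end{proof}

\begin{theorem}\label{sing}
Let $K$ be an algebraically closed field of characteristic zero, and let $V\subset K^{N\times N}$ be the zero set of any family of polynomials of degree at most $d$, where $d\geq1$. Let $Z$ be an irreducible component of $V$ that consists of singular matrices. Then
$$
\codim Z\geq N-d+1 .
$$
More precisely, if the greatest rank of a matrix in $Z$ is $N-\rho$, then
$$
\codim Z\geq N-d+1+\rho(\rho-1).
$$
\end{theorem}
\begin{proof}
The sets $V$ and $Z$ are defined over a countable algebraically closed subfield of $K$, and this subfield embeds in $\C$. Components, dimensions and greatest ranks do not change under an extension of algebraically closed fields. So we take $K=\C$. Let $V=f^{-1}(0)$, where $f$ is a polynomial map of degree at most $d$, and let $s=\codim Z\geq1$.

We begin with $\rho=1$ and suppose that $s\leq N-d$. Choose a smooth point $X_0\in Z$ of rank $N-1$ that lies on no other component of $V$. In a complex affine subspace of dimension $s$ transversal to $Z$ at $X_0$, take a small closed ball $\Delta\subset T$ with centre $X_0$ and $\Delta\cap V=\{X_0\}$. Let $\gamma$ be the inclusion of the sphere $\partial\Delta$.

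The map $\gamma$ is not null-homotopic in the complement of $Z$. Otherwise $\Delta$ and a null-homotopy would together form a $2s$-sphere having intersection number $\pm1$ with the closed subvariety $Z$. This is impossible in the contractible space $\C^{N\times N}$. We shall reach a contradiction by constructing a null-homotopy.

After multiplying $f$ by a large constant we have $\partial\Delta\subset\Omega$. Note that $\Omega\subset T\setminus V$. There is a constant $\kappa>0$ such that $\|df\|\leq\kappa w^{(d-1)/2}$ everywhere. As $2s-1<2(N-d)$, Lemma~\ref{push} deforms $\gamma$ within $\Omega$ to a map $\gamma_1$ into $\{w>\kappa^2\}$.

For $X\in T$ and $0\leq\tau\leq1$ put $X_\tau=X-\tau XP$. This multiplies the least singular value by $1-\tau$ and keeps the others. So $X_\tau\in T$, $\|X_\tau\|\leq\|X\|$, $\|X-X_\tau\|^2\leq\lambda_N$, and the matrix $\pi(X)=X-XP$ has rank $N-1$. If $X\in\Omega$ and $w>\kappa^2$, then
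$$
\|f(X)-f(X_\tau)\|^2\leq\kappa^2w^{d-1}\lambda_N\leq\frac{\kappa^2}{w}\,\|f(X)\|^2<\|f(X)\|^2 ,
$$
so that $X_\tau\notin V$. Hence $\gamma$ is homotopic in $T\setminus V$ to $\gamma_2=\pi\circ\gamma_1$.

Since $\gamma$ bounds the ball $\Delta$ in $T$, the map $\gamma_2$ extends to a map $\Delta\to T$. Composing it with $\pi$, we get an extension $\Gamma$ of $\gamma_2$ all of whose values have rank $N-1$. For $X$ in the compact image of $\Gamma$ we have $X^*\neq0$ and, uniformly in $X$,
$$
\det\big(X+\tau(X^*)^H\big)=\tau\|X^*\|^2+O(\tau^2).
$$
For small $\tau>0$ the map $\Gamma+\tau(\Gamma^*)^H$ therefore takes only invertible values, and so it misses $Z$. On $\partial\Delta$ it tends to $\gamma_2$ as $\tau\to0$. Thus $\gamma_2$, and with it $\gamma$, is null-homotopic in the complement of $Z$. This settles the case $\rho=1$.

Now let $\rho$ be arbitrary and put $r=N-\rho$. Choose $X_0\in Z$ of rank $r$ on no other component of $V$. Constant row and column operations preserve degrees, so we may take $X_0=\diag(I_r,0)$. Let $E$ be the space of matrices that vanish outside the upper left block of order $r+1$.

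The matrices of rank $r$ form a smooth variety $\Sigma$ of codimension $\rho^2$. In it, $Z\cap\Sigma$ has codimension $s-\rho^2$, and $E\cap\Sigma$ has dimension $(r+1)^2-1$. Near $X_0$ the intersection of these two sets coincides with $V\cap E$. Hence a component of $V\cap E$ through $X_0$ has codimension at most $s-\rho^2+1$ in $E$. It consists of singular blocks of order $r+1$, and one of them has rank $r$. The case already proved gives $s-\rho^2+1\geq r-d+2$, which is the required inequality.
\qed
\end{proof}

The bound $N-d+1$ is attained for every $d\leq N$. Indeed, the matrices whose first $d$ columns are linearly dependent form an irreducible variety of this codimension, defined by minors of order $d$.

\section{Fundamental theorems}

In arbitrary characteristic we replace singular values by the Smith form over a valuation ring.

\begin{theorem}\label{adj}
Let $K$ be an algebraically closed field and $1\leq d<N$. Let $W\subset K^{N\times N}$ be an irreducible closed set of singular matrices that contains a matrix of rank $N-1$. If the entries of $X^*$ coincide on $W$ with polynomials of degree less than $d$, then
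$$
\codim W>2(N-d).
$$
\end{theorem}
\begin{proof}
We work in fields $\mathcal K\supset K(t)$ with a discrete non-archimedean absolute value that is trivial on $K$ and satisfies $|t|>1$. Let $\mathcal O$ be the valuation ring, and let $|Y|$ be the greatest absolute value of an entry of a matrix $Y$. Every $Y\in\mathcal K^{N\times N}$ has a Smith form
$$
Y=UY_0U',\quad U,U'\in GL_N(\mathcal O),\quad Y_0=\diag(s_1,\dots,s_N),\quad |s_1|\geq\dots\geq|s_N|.
$$
The following facts are clear for diagonal matrices and are unaffected by $U$ and $U'$.
\begin{itemize}
\item[(a)] $|Y^*|=|s_1\cdots s_{N-1}|$.
\item[(b)] If $|Y|\leq|t|$, then the number of indices $i$ with $|s_i|=|t|$ is the rank of $Y/t$ modulo the maximal ideal of $\mathcal O$.
\item[(c)] $|s_{N-1}|\geq1$ if and only if $Y+Y'$ has rank at least $N-1$ whenever $|Y'|<1$.
\end{itemize}

Suppose that $\codim W\leq2(N-d)$. For $k=0,\dots,d$ we construct such a field $\mathcal K$ and a point $Y$ of $W$ over $\mathcal K$ with
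\begin{equation}\label{ind}
|Y|\leq|t|,\qquad |s_1|=\dots=|s_k|=|t|,\qquad |s_{N-1}|\geq1 .
\end{equation}
For $k=d$, fact (a) then gives $|Y^*|\geq|t|^d$. The hypothesis on $X^*$ gives $|Y^*|\leq|t|^{d-1}$, and this contradiction proves the theorem.

For $k=0$ take $\mathcal K=K(t)$ and a point of $W$ over $K$ of rank $N-1$.

Let (\ref{ind}) hold for some $k<d$. Since $Y$ is singular, $s_N=0$. Let $E$ be the space of matrices supported on the positions $(i,N)$ and $(N,i)$ with $d\leq i\leq N$. Its dimension $2(N-d)+1$ exceeds $\codim W$. Therefore the algebraic set
$$
\{y\in E:\ U(Y_0+ty)U'\in W\}
$$
over $\mathcal K$ has an irreducible component of positive dimension through the origin. Let $\mathcal K'$ be the function field of this component and $y$ its generic point. We extend the absolute value to $\mathcal K'$ in such a way that $|y|=1$.

For this, let $u$ generate the maximal ideal of $\mathcal O$, and let $\Lambda\subset\mathcal K'$ be the Noetherian domain generated over $\mathcal O$ by the entries of $y$. Evaluation at the origin maps $\Lambda$ onto $\mathcal O$. Its kernel is the nonzero ideal $(y)$ generated by these entries. So $0\subsetneq(y)\subsetneq(u,y)$ is a chain of prime ideals.

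By Krull's principal ideal theorem, a minimal prime $\mathfrak q$ over $u$ has height one. It follows that some entry of $y$ lies outside $\mathfrak q$. By the Krull--Akizuki theorem \cite[\S11]{Mat86}, the one-dimensional Noetherian local domain $\Lambda_{\mathfrak q}$ is dominated by a discrete valuation ring of its fraction field $\mathcal K'$. This ring also dominates $\mathcal O$, and it gives the required extension.

Now consider $Y_0+ty$. Its entries are at most $|t|$ in absolute value. Its upper left block of order $N-1$ is still $\diag(s_1,\dots,s_{N-1})$, so the condition in (c) still holds.

The reduction of $(Y_0+ty)/t$ is block diagonal, with blocks of orders $k$ and $N-k$. The first block is invertible. The second is nonzero, because $|y|=1$ and $y$ occupies positions where $Y_0$ is zero. By (b), the point $U(Y_0+ty)U'$ satisfies (\ref{ind}) with $k+1$ in place of $k$.
\qed
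\end{proof}

\begin{theorem}\label{cond}
Let $R$ be a commutative domain and $X$ a generic matrix of order $N$. Let $Q$ be a matrix of order $m$ and degree $d$ over $R[X]$ with $\det Q=g\det X\neq0$. Assume that $R$ has characteristic zero or that $\det X$ does not divide $g$.

Then $m+d\geq N+1$. For every $1\leq m\leq N$ equality is attained, with a multiplier not divisible by $\det X$.
\end{theorem}
\begin{proof}
Clearly $m,d\geq1$, and we may assume $d<N$. Let $K$ be the algebraic closure of the fraction field of $R$. The polynomial $\det X$ is irreducible over $K$. Its leading coefficient in any monomial order is $\pm1$, so divisibility by $\det X$ is the same in $R[X]$ and in $K[X]$.

First let the characteristic be zero. Write $\det Q=g_1(\det X)^e$, where $e\geq1$ and $\det X$ does not divide $g_1$. There is a singular matrix $X_0$ over $K$ with $g_1(X_0)\neq0$. Choose a nonzero column $v\in K^m$ with $Q(X_0)v=0$, and let $Z$ be a component through $X_0$ of
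$$
V=\{X:\ Q(X)v=0\}.
$$
This set is given by $m$ equations of degree at most $d$, so $\codim Z\leq m$. The polynomial $\det Q$ vanishes on $Z$, while $g_1$ does not vanish identically there. Hence $\det X$ vanishes on $Z$, and Theorem~\ref{sing} gives $m\geq N-d+1$.

Now let the characteristic be arbitrary, and suppose that $\det X$ does not divide $g$. The matrices of rank $N-1$ at which $g\neq0$ form an irreducible variety $\Sigma$ of dimension $N^2-1$. Differentiating $\det Q=g\det X$, we get on $\Sigma$
\begin{equation}\label{jac}
(X^*)_{ji}=\tr\Big(g^{-1}Q^*\,\frac{\partial Q}{\partial x_{ij}}\Big).
\end{equation}
As $Q$ is singular on $\Sigma$, the map $X\mapsto g^{-1}Q^*$ sends $\Sigma$ into the variety of matrices of order $m$ and rank at most one, which has dimension $2m-1$. (This use of the adjoint of rank one is familiar from determinantal complexity, see \cite{LMR13}.)

Let $W$ be the closure of a component of a nonempty fibre of this map. Then $\codim W\leq2m$. On the fibre $g^{-1}Q^*$ is constant. So (\ref{jac}) expresses $X^*$ on $W$ by polynomials of degree less than $d$. Theorem~\ref{adj} gives $2m>2(N-d)$, that is, $m\geq N-d+1$.

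For the case of equality put $d=N-m+1$. Let $\delta$ be the upper left minor of order $d-1$, with $\delta=1$ when $d=1$. The minors of order $d$ that border it form a matrix $Q$ of order $m$. By Sylvester's identity \cite{Ba68}, $\det Q=\delta^{m-1}\det X$.
\qed
\end{proof}

\noindent{\bf Consequence.}
{\it Let $K$ be an algebraically closed field of characteristic zero, and let $Q$ be any matrix of order $m$ and degree $d$ over $K[X]$ with $\det Q\neq0$. Then $Q(X_1)$ is invertible for some matrix $X_1$ over $K$ of rank at most $m+d-1$.}

\begin{proof}
Take $X_1$ of least rank $r$ with $\det Q(X_1)\neq0$. We may assume that $r\geq1$ and $X_1=\diag(I_r,0)$. Set all variables outside the upper left block of order $r$ equal to zero. Then $\det Q$ remains nonzero and vanishes on all singular blocks. So it is a multiple of the determinant of the block, and Theorem~\ref{cond} gives $m+d\geq r+1$.
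\qed
\end{proof}

\section{Algorithms with one round of inversions}

Let $K$ be a field. A \emph{one-round algorithm} forms square matrices $Q_1,\dots,Q_p$ over $K[X]$ with nonzero determinants and inverts them concurrently. It then obtains the entries of $X^{-1}$ as polynomials in the entries of $X,Q_1^{-1},\dots,Q_p^{-1}$. Equivalently, the calls return $\det Q_j$ and $Q_j^*$, as in \cite{AM06}, and all later divisions are by these determinants. Neither $p$ nor the number of operations is restricted.

A \emph{multiplication step} consists of any number of concurrent products of scalars or matrices. Linear combinations with constant coefficients are not counted.

\begin{theorem}\label{round}
Let $K$ have characteristic zero, and let all the matrices $Q_j$ of a one-round algorithm have order at most $m$, where $m\leq N$.

Then one of them has degree at least $N-m+1$. Forming it without division takes at least $\lceil\log_2(N-m+1)\rceil$ sequential multiplication steps.
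\end{theorem}
\begin{proof}
Some power of $\prod_j\det Q_j$ clears the denominators of $X^{-1}$. Taking determinants, we see that the irreducible polynomial $\det X$ divides a power of this product. So it divides one of the $\det Q_j$, and Theorem~\ref{cond} applies. Each multiplication step at most doubles the degree.
\qed
\end{proof}

For $N=2n$ and $m=n$ both bounds are attained by the following arrangement of the classical block formula. We give it only to show this, since its first point uses exponentially many operations.

\bigskip
\centerline{\bf Algorithm OneRound}
\medskip

\noindent{\it Input:} $X=\begin{pmatrix}A&C\\B&D\end{pmatrix}$ of order $2n$, with $A$ and $X$ invertible.

\smallskip\noindent
1. Compute all minors of $X$ of order at most $n+1$ by Laplace expansions, doubling the available order at each step. After $\lceil\log_2(n+1)\rceil$ steps this gives $\alpha$ and the matrix $S$ of (\ref{S}).

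\smallskip\noindent
2. Invert $A$ and $S$ concurrently.

\smallskip\noindent
3. Compute $L=\alpha S^{-1}$, $M=A^{-1}C$ and $H=LBA^{-1}$.

\smallskip\noindent{\it Output:}
$$
X^{-1}=\begin{pmatrix}A^{-1}+MH&-ML\\-H&L\end{pmatrix}.
$$

\subsection{Example}

Let $N=4$. The matrices $S$ and $F$ have order two and degrees three and four. Under the assumptions of Theorem~\ref{cond}, degree two requires order at least three. Sylvester's identity reaches this with the multiplier $x_{11}^2$, but it is not the only identity that does. Put
$$
p_{ij}=x_{1i}x_{2j}-x_{2i}x_{1j}+x_{3i}x_{4j}-x_{4i}x_{3j},\qquad
Q=\begin{pmatrix}0&p_{12}&p_{14}\\-p_{12}&0&p_{24}\\-p_{13}&-p_{23}&p_{34}\end{pmatrix}.
$$
The classical Pfaffian identity $p_{12}p_{34}-p_{13}p_{24}+p_{14}p_{23}=\det X$, a form of which is used in \cite{LM25}, gives $\det Q=p_{12}\det X$. Here the multiplier is an irreducible quadric.

For the test matrix of \cite{AM06},
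$$
X=\begin{pmatrix}0&2&-2&2\\1&-3&1&-2\\3&0&-3&0\\-1&3&-1&1\end{pmatrix},
$$
we have $\alpha=-2$, $\beta=9$, $p_{12}=7$ and
$$
S=\begin{pmatrix}-6&6\\0&2\end{pmatrix},\quad
F=\begin{pmatrix}-18&18\\-6&12\end{pmatrix},\quad
Q=\begin{pmatrix}0&7&1\\-7&0&2\\4&-5&-1\end{pmatrix}.
$$
The determinants are $-12$, $-108$ and $42$. Division by the multipliers $-2$, $-18$ and $7$ gives $\det X=6$ each time.

\section{Discussion of the results}

We first return to the algorithms of \cite{Ma00} and \cite{AM06}, keeping the assumptions of Theorem~\ref{cond}. The matrix $S$ has the least degree among condensed matrices of order $n$. The matrix $F$ is optimal in a narrower class. Its entries are quadratic in the minors of order $n$ of the block rows $(A\;\,C)$ and $(B\;\,D)$, which are processed by the two parallel branches. No condensed matrix of order $n$ is affine-linear in these minors, since it would have $m+d\leq N$.

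If $N=2^k$ and the characteristic is zero, then by Theorem~\ref{round} a single round of half-size inversions must be preceded by $k$ multiplication steps. In $k$ steps Laplace expansions already give $X^*$ and $\det X$. Thus, measured in sequential steps, preparing the calls takes as long as computing the whole adjoint matrix.

Reutenauer \cite{Re96} proved that the entries of the inverse of a generic matrix of order $k$ over the free skew field need $k$ nested inversions. For $k=2$ this excludes one-round formulas in which $A,B,C,D$ are treated as noncommuting symbols. Theorem~\ref{round} allows transposition, traces, rearrangement of entries and all other polynomial operations, and it finds the exact degree at which one round becomes possible.

Kumar and Volk \cite{KV20} trade order for degree by Schur complements. They bound the order of polynomial matrices whose determinant is a multiple of a power sum, under a normalization at the origin. Their argument uses the large codimension of the singular locus of the power sum. For $\det X$ this codimension is four.

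Sheshadri \cite[Corollary 4.2]{Sh26} proves $(m+1)d\geq2N$ when $\det Q$ is an irreducible complex form of degree $N$ and the cokernel of $Q$ on its zero set is free of rank one. For $m=N/2$ this bounds $d$ from below only by a constant, whereas (\ref{main}) gives $d>N/2$.

Lampert and Moshkovitz \cite{LM25} and Chen and Zhao \cite{CZ26} study expansions of $\det X$ as a sum of products. For prime $N$, it is shown in \cite{CZ26} that $\det X$ lies in no ideal generated by fewer than $N$ forms of degrees between $1$ and $N-1$. The proof uses Chern classes and needs \emph{all} common zeros of the forms to be singular matrices. With a multiplier, the equations $Qv=0$ may also have invertible solutions. This is why Theorem~\ref{sing} is proved for a single component.

Arbitrary multiples are treated by Andrews and Forbes \cite{AF21}. They show that every nonzero polynomial in the ideal of minors of order $r$ can be used to approximate determinants of order $\Theta(r^{1/3})$, and they apply matrices of low rank to identity testing. For determinants of order $m$ and degree $d$ in characteristic zero, the Consequence shows that rank $m+d-1$ suffices for such a test, in place of the rank $md$ given by a degree count. Sylvester's identity shows that this is exact when $N\geq m+d-1$.

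Two limitations remain. Our bounds concern the degree and the number of sequential steps, not the total number of operations. Also, we have not proved (\ref{main}) when the characteristic is positive and $(\det X)^2$ divides $\det Q$. That case would follow from Theorem~\ref{sing} in positive characteristic, which we leave open.

\end{document}
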